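# Local Superquadratic Convergence of Riemannian Interior Point Methods with an Optimal Dimension-Free Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Obara, Okuno, and Takeda proved that a Riemannian interior point method, which evaluates the problem and its first two derivatives at one point per iteration, converges locally with any prescribed order below two. We raise the order above two with the same evaluations, one factorization of the same Jacobian, and strictly feasible iterates. Let $\nu$ be the dimension of the critical cone, and write the problem functions as sums of elements with at most $b$ internal variables each. One can always take $b$ to be the dimension of the manifold. If $\nu\ge1$ and the third derivatives are $\alpha$-Hölder continuous, the Q-order is the root $p>2$ of $p^{\min\{b,\nu\}}(p-2)=\alpha$. Convergence is Q-cubic, in every dimension, if $\nu=0$ or if the elements are univariate and of class $C^6$. For $\nu\ge 2b-1$, we prove that the order is exactly optimal among all deterministic methods using these evaluations.

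**Keywords** Riemannian optimization · Interior point method · Order of convergence · Partial separability · Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C30

## 1 Introduction

We study how fast an interior point method can solve the problem

$$
\min_{x\in\mathcal M} f(x)\quad\text{subject to}\quad g_i(x)\ge0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,n). \tag{1}
$$

Here $\mathcal M$ is a Riemannian manifold of dimension $d$, and $m\ge1$. Following [10], we refer to (1) as a Riemannian nonlinear optimization problem (RNLO).

For interior point methods (IPMs) in Euclidean space, quadratic convergence is classical [19], and Gould et al. [5] obtained near-quadratic convergence from an extrapolation step. On manifolds, Lai and Yoshise [9] proved quadratic convergence of an IPM with slack variables. Obara, Okuno, and Takeda [10] extended the extrapolation of [5] to RNLO (1). Their iterates satisfy $g>0$, and their main theorem gives any prescribed order below two under strict complementarity, linear independence, and second-order sufficiency. Superlinear convergence has since been proved for an IPM on Lie groups [14] and for a Riemannian method that solves three systems with a common matrix per iteration [13].

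The faster methods known to us use more information. Heeman and Forsgren [8] extrapolate with higher-order derivatives. Wright and Zhang [18] treat linear complementarity problems, whose data are known exactly. The iteration of order $1+\sqrt2$ studied by Werner [17] evaluates the residual and the Jacobian at different points.

In one variable, past evaluations can replace higher derivatives; see Traub [15] and Tamir [12]. Two obstacles arise in applying this idea to (1). A past Hessian reveals the third derivative along only one of $d$ directions. Also, the constraints restrict where the next evaluation may be made.

### 1.1 Our Contribution

We write each of $f,g_i,h_j$ as a finite sum of *elements*

$$
\varphi_e\circ\pi_e,\qquad \pi_e\colon\mathcal M\to\mathbb R^{b_e},\quad \varphi_e\colon\mathbb R^{b_e}\to\mathbb R,\quad 1\le b_e\le b. \tag{2}
$$

The representation is needed only near the solution. The maps $\pi_e$ are smooth and known. An *evaluation at $x$* returns the value, gradient, and Hessian of every $\varphi_e$ at $\pi_e(x)$. These are the data from which the Newton system of [10] is assembled.

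Every problem has the form (2) with $b=d$: use one element per function and let $\pi_e$ be a chart. Often $b$ is much smaller. Sums of ridge functions $\varphi_e(\langle A_e,X\rangle)$ on matrix manifolds and sums of pair potentials $\varphi_e(\|x_i-x_j\|^2)$ have $b=1$, although their Hessians may be dense.

Let $\nu$ be $d$ minus the number of constraints active at the solution, equalities included. For $\ell\ge1$ and $\alpha\ge0$, let $p(\ell,\alpha)$ be the unique root in $[2,\infty)$ of

$$
p^{\ell}(p-2)=\alpha. \tag{3}
$$

For elements of smoothness $3+\alpha$, as defined in Section 2, we prove the following.

1. **Superquadratic convergence (Theorem 4.1).** Under the regularity conditions of [10], an IPM with one strictly feasible evaluation per iteration has Q-order $p(\min\{b,\nu\},\alpha)$ when $\nu\ge1$. This holds for $\alpha\in[0,1]$, and for $\alpha\in[0,3]$ when $b=1$. When $\nu=0$, the order is three. Any retraction may be used, and the starting point need not be centered.
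2. **Exact optimality (Theorem 5.1).** If $\nu\ge2b-1$, no deterministic method can guarantee an order above $p(b,\alpha)$, even with infeasible evaluations and unlimited memory and arithmetic.

The case $\alpha=0$ is the smoothness assumed in [10]. There our order is two for $\nu\ge1$, and the second result shows that more smoothness is necessary to exceed it. Table 1 gives other values.

**Table 1.** Local orders of Riemannian IPMs with one evaluation per iteration. No entry depends on $d$.

| Method | Setting | Order |
|---|---|---|
| [10] | Lipschitz Hessians | any order below $2$ |
| [9] | Lipschitz Hessians, slack variables | $2$ |
| Algorithm 1 | Lipschitz Hessians, $\nu\ge1$ | $2$ |
| Algorithm 1 | $C^4$, $\min\{b,\nu\}=3$ | $2.106\ldots$ |
| Algorithm 1 | $C^4$, $\min\{b,\nu\}=2$ | $2.205\ldots$ |
| Algorithm 1 | $C^4$, $\min\{b,\nu\}=1$ | $1+\sqrt2$ |
| Algorithm 1 | $C^6$, $b=1$ | $3$ |
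| Algorithm 1 | Lipschitz Hessians, $\nu=0$ | $3$ |

Several ingredients come from earlier work. Elementwise approximation of derivatives is due to Griewank and Toint [6]. Welzel and Hauser [16] approximate third derivatives from Hessians. Steps taken to keep secant directions independent go back to Powell [11]. The lower bound uses a resisting oracle, as in [2, 4], together with the Wronskian subspace designs of Guruswami and Kopparty [7].

Two arguments carry the new results. The symmetry of third derivatives lets us enter the interior without losing order (Lemma 4.2). Overlapping elements prevent a method from hiding its error in directions it has already explored (Section 5).

### 1.2 Paper Organization

Section 2 fixes notation, and Section 3 describes the method. Section 4 establishes its order, and Section 5 gives the matching lower bound. Section 6 lists remaining questions. The longer proofs are in the appendices.

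## 2 Preliminaries

Tensors carry the Frobenius norm, and $\mathbf 1$ is the vector of ones. The *2-jet* of a function at a point consists of its value, gradient, and Hessian there.

For $\alpha\ge0$, put $d_\alpha:=\lceil2+\alpha\rceil$. A function belongs to $\mathrm{Lip}(3+\alpha)$ if its derivatives of orders $0,\dots,d_\alpha$ are bounded and the last one is Hölder continuous with exponent $3+\alpha-d_\alpha\in(0,1]$. The norm $\|\cdot\|_{3+\alpha}$ is the sum of these suprema and the Hölder constant. Locally, $\mathrm{Lip}(3)$ means a Lipschitz Hessian, $C^4\subset\mathrm{Lip}(4)$, and $C^6\subset\mathrm{Lip}(6)$. If $T$ is the Taylor polynomial of degree $d_\alpha$ of $\varphi\in\mathrm{Lip}(3+\alpha)$ at $\bar t$, then

$$
\|\mathrm D^i(\varphi-T)(t)\|=O(\|t-\bar t\|^{3+\alpha-i}),\qquad i=0,1,2. \tag{4}
$$

### 2.1 Notation from Riemannian Geometry

We use the terminology of [1, 3]. A retraction is a smooth map $R\colon T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. For a $C^2$ function $\theta$, differentiating $\theta(R_x(t\xi))$ twice gives

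$$
\operatorname{Hess}(\theta\circ R_x)(0)=\operatorname{Hess}\theta(x)+O(\|\operatorname{grad}\theta(x)\|), \tag{5}
$$

locally uniformly in $x$.

### 2.2 Optimality Conditions for RNLO (1)

For $\omega=(x,y,z)\in\mathcal M\times\mathbb R^m\times\mathbb R^n$, set $\mathcal L(\omega):=f(x)-y^\top g(x)+z^\top h(x)$ and $G(x):=\operatorname{diag}g(x)$. Define

$$
\Psi(\omega;\mu):=\big(\operatorname{grad}_x\mathcal L(\omega),\ G(x)y-\mu\mathbf 1,\ h(x)\big),\qquad \Psi(\omega):=\Psi(\omega;0).
$$

Let $J_\Psi(\omega)$ be the covariant derivative of this vector field. Distances between triples are taken in the product metric.

Fix a Karush–Kuhn–Tucker (KKT) triple $\omega^*=(x^*,y^*,z^*)$, so that $\Psi(\omega^*)=0$, $g(x^*)\ge0$, and $y^*\ge0$. Put

$$
\mathcal A:=\{i: g_i(x^*)=0\},\qquad c:=(g_{\mathcal A},h),\qquad A:=\mathrm Dc(x^*),\qquad \mathcal C:=\ker A .
$$

Strict complementarity (SC) means $y_i^*>0$ for $i\in\mathcal A$. The linear independence constraint qualification (LICQ) means that $A$ is surjective. Under these conditions, $\mathcal C$ is the critical cone and has dimension $\nu=d-n-|\mathcal A|$. The second-order sufficient condition (SOSC) then says that $H:=\operatorname{Hess}_x\mathcal L(\omega^*)$ is positive definite on $\mathcal C$.

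**Lemma 2.1** ([10, Lemma 4.1]). *Under the SC, the LICQ, and the SOSC, $J_\Psi(\omega^*)$ is nonsingular.*

By continuity and the inverse function theorem, all $\omega$ near $\omega^*$ then satisfy

$$
\|J_\Psi(\omega)^{-1}\|=O(1),\qquad \operatorname{dist}(\omega,\omega^*)=\Theta(\|\Psi(\omega)\|). \tag{6}
$$

## 3 Proposed Method

We keep the outer scheme of [10]. Given a barrier parameter $\mu_k$, we seek $\omega_{k+1}$ with

$$
\begin{gathered}
\|\operatorname{grad}_x\mathcal L(\omega_{k+1})\|\le\sqrt{\mu_k},\qquad \|G(x_{k+1})y_{k+1}-\mu_k\mathbf 1\|\le\mu_k/2,\\
\|h(x_{k+1})\|\le\mu_k/2,\qquad g(x_{k+1})>0,\qquad y_{k+1}>0 .
\end{gathered} \tag{7}
$$

We change the extrapolation. It is corrected with a model fitted to past evaluations, and then displaced along the active constraints so that the next evaluation is informative.

**Parameters.** The method estimates $\mathcal A$ by $\{i:g_i(x_0)<y_{0,i}\}$, which is exact near $\omega^*$ under the SC. It then computes $\nu$ and $\ell:=\min\{b,\nu\}$. Given $\rho\in(0,1)$, set

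$$
p:=\begin{cases}p(\ell,\alpha),&\nu\ge1,\\ 3,&\nu=0,\end{cases}\qquad
r_k:=\rho^{\,4+p^k},\qquad
\mu_k:=\begin{cases}r_kr_{k+1}/\rho,&\nu\ge1,\\ r_{k+1},&\nu=0.\end{cases} \tag{8}
$$

Thus $\mu_{k+1}$ is a constant multiple of $\mu_k^{\,p}$.

**Model.** Let $\mathcal J_k:=\{k-\ell,\dots,k-1\}$ if $k>\ell\ge1$, and $\mathcal J_k:=\emptyset$ otherwise. Write $t_{e,j}:=\pi_e(x_j)$. Among polynomials $P$ of degree at most $d_\alpha$ with the same 2-jet as $\varphi_e$ at $t_{e,k}$, let $P_{e,k}$ minimize

$$
\sum_{i=3}^{d_\alpha}\|\mathrm D^iP(t_{e,k})\|^2+\sum_{j\in\mathcal J_k}\sum_{i=0}^2 r_j^{-2(3+\alpha-i)}\|\mathrm D^i(P-\varphi_e)(t_{e,j})\|^2 . \tag{9}
$$

This linear least-squares problem has a unique solution and uses only stored evaluations. Replacing every $\varphi_e$ by $P_{e,k}$ gives model functions $\tilde f,\tilde g,\tilde h$ on $\mathcal M$, with Lagrangian $\tilde{\mathcal L}$.

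**Extrapolation.** For $w=(\xi,y,z)\in T_{x_k}\mathcal M\times\mathbb R^m\times\mathbb R^n$, put

$$
F_k(w):=\Big(\nabla_\xi\,\tilde{\mathcal L}(R_{x_k}(\xi),y,z),\ \operatorname{diag}\big(\tilde g(R_{x_k}(\xi))\big)y-\mu_k\mathbf 1,\ \tilde h(R_{x_k}(\xi))\Big).
$$

Starting from $w^0:=(0,y_k,z_k)$, compute

$$
w^{l+1}:=w^l-J_\Psi(\omega_k)^{-1}F_k(w^l),\qquad l=0,1,2, \tag{10}
$$

and write $w^3=(\xi^+,y^+,z^+)$. Since $F_k(w^0)=\Psi(\omega_k;\mu_k)$, the first step is the Newton step of [10].

**Displacement.** If $\nu\ge1$, fix smooth vector fields $q_1,\dots,q_\ell$ and extend the list by $q_{j+\ell}:=q_j$. If $\nu=0$, set $q_j:=0$. Let $\Pi_x$ be the orthogonal projector onto $\ker\mathrm Dc(x)$, and define

$$
x_{k+1}:=R_{x_k}\big(\xi^++r_{k+1}\Pi_{x_k}q_{k+1}(x_k)\big). \tag{11}
$$

**Multipliers.** After the evaluation at $x_{k+1}$, set

$$
\begin{aligned}
(y_{k+1,\mathcal A},z_{k+1})&:=\operatorname*{argmin}_{y_{\mathcal A},\,z}\big\|\operatorname{grad}\big(f-y_{\mathcal A}^\top g_{\mathcal A}+z^\top h\big)(x_{k+1})\big\|,\\
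y_{k+1,i}&:=\mu_k/g_i(x_{k+1})\qquad(i\notin\mathcal A).
\end{aligned} \tag{12}
$$

> **Algorithm 1** (Riemannian IPM with memory)
>
> **Input:** $\omega_0$ with $g(x_0)>0$ and $y_0>0$; parameters $\alpha$ and $\rho$; fields $q_j$.
>
> Evaluate at $x_0$ and determine $\mathcal A$, $\ell$, and $p$. For $k=0,1,\dots$:
> 1. Fit the models by (9).
> 2. Factor $J_\Psi(\omega_k)$ and carry out (10).
> 3. Define $x_{k+1}$ by (11) and evaluate there.
> 4. Define $y_{k+1}$ and $z_{k+1}$ by (12).

As in [10], an iteration needs one evaluation and one factorization of $J_\Psi$. The additional work consists of two back-solves, the least-squares problems in (9), (11), and (12), and computations with the known maps $\pi_e$ and $R$. Counting evaluations is therefore appropriate when the functions $\varphi_e$ are the expensive part of the problem.

## 4 Local Convergence Analysis

Section 4.1 analyzes one iteration, and Section 4.2 deduces the order. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem, the retraction, and the fields $q_j$. They never depend on $k$, $\rho$, or $\omega_0$. The same holds for the threshold implicit in "sufficiently small $\rho$."

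### 4.1 Analysis of the Extrapolation

Write $\Pi:=\Pi_{x^*}$ and $U_e:=\mathrm D\pi_e(x^*)$.

**Assumption A.1.** The SC, the LICQ, and the SOSC hold at $\omega^*$.

**Assumption A.2.** Each $\varphi_e$ belongs to $\mathrm{Lip}(3+\alpha)$ near $\pi_e(x^*)$. Either $\alpha\in[0,1]$, or $b=1$ and $\alpha\in[0,3]$.

**Assumption A.3.** If $\nu\ge1$, the vectors $v_j:=\Pi q_j(x^*)$ are nonzero, and $U_ev_1,\dots,U_ev_\ell$ span $U_e\mathcal C$ for every $e$.

Assumption A.1 is the regularity assumption of [10]. Assumption A.3 restricts only the fields $q_j$. Since $\dim U_e\mathcal C\le\ell$, it fails only when $(q_j(x^*))_{j\le\ell}$ lies in a proper algebraic subset. It therefore holds with probability one for independent Gaussian combinations of fixed fields that span $T_{x^*}\mathcal M$.

We first record the relations between the parameters. Note that $2\le p\le3$. Put $\gamma_k:=r_{k-1}/\rho$ for $k\ge1$, and

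$$
\tau_k:=\min\{1,\ \rho\, r_{k+1}/r_k^2\}\quad(\nu\ge1),\qquad \tau_k:=1\quad(\nu=0).
$$

**Lemma 4.1.**

1. *We have $r_{k+1}\le\rho r_k$, $\ \mu_k\le r_{k+1}\le\rho\sqrt{\mu_k}$, $\ r_k\le\tau_k$, and $\tau_kr_k^3\le\rho^2\mu_k$.*
2. *If $\nu\ge1$, then $\mu_k\le r_k^2$ and $\max\{\mu_k,\tau_kr_k^2\}\le\rho r_{k+1}$.*
3. *If $\tau_k<1$, then $\alpha>0$, $k>\ell$, $\gamma_k^3\le\tau_k$, and $r_j^\alpha\le\tau_k$ for $j\ge k-\ell$. If also $\alpha\le1$, then $\gamma_j^3\le\tau_k$ for $j\ge k-\ell$.*

*Proof.* All quantities are powers of $\rho$. For $\nu\ge1$, equation (3) shows that the exponents of $\mu_k$, $\tau_k$, and $\gamma_j^3$ are, respectively,

$$
7+(1+p)p^k,\qquad \max\{0,\ \alpha p^{k-\ell}-3\},\qquad 9+3p^{j-1}.
$$

The claims follow by comparing exponents, using $2\le p\le3$, $\alpha\le3$, and $\alpha p^{k-\ell}=(p-2)p^k$. For $\nu=0$, use $\mu_k=r_{k+1}$ and $r_k^3=\rho^8\mu_k$. ∎

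For the analysis only, we use normal coordinates $u$ centered at $x^*$. Functions keep their names in these coordinates, $\nabla$ denotes the coordinate gradient, and $u_k$ represents $x_k$. Let

$$
c^*:=\big((1/y_i^*)_{i\in\mathcal A},\,0\big).
$$

When $\nu=0$, define $v_k:=A^{-1}c^*$ for all $k$. We shall prove by induction that

$$
\|u_j-r_jv_j\|\le\sqrt\rho\;r_j,\qquad \|c(u_j)-\mu_{j-1}c^*\|\le\sqrt\rho\;\mu_{j-1}. \tag{13}
$$

Call iteration $k$ *regular* if $\operatorname{dist}(\omega_0,\omega^*)\le r_0$, the iterates up to $\omega_k$ are defined, and (13) holds for $1\le j\le k$.

The next lemma is the main estimate. The model gains the factor $\tau_k$ over a quadratic Taylor model in its values and in its derivatives along $\mathcal C$. No gain is needed in the other directions.

**Lemma 4.2.** *Suppose Assumptions A.1–A.3 hold, $\rho$ is sufficiently small, and iteration $k$ is regular. Then the coefficients of every $P_{e,k}$ are $O(1)$. Moreover, for each $\theta\in\{f,g_i,h_j\}$:*

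1. *If $u=O(r_k)$, then $(\theta-\tilde\theta)(u)=O(r_k^3)$ and $\nabla(\theta-\tilde\theta)(u)=O(r_k^2)$.*
2. *If $u=O(r_k^2)$, then $(\theta-\tilde\theta)(u)=O(\tau_kr_k^3)$ and $\Pi\nabla(\theta-\tilde\theta)(u)=O(\tau_kr_k^2)$.*

*Proof.* See Appendix A. ∎

By Lemma 4.1, the error in the values is small relative to $\mu_k$, which will give strict feasibility. The error along $\mathcal C$ is small relative to $r_{k+1}$, so the displacement in (11) determines the direction of the next error.

**Proposition 4.1.** *Under the hypotheses of Lemma 4.2, $\omega_{k+1}$ is well defined, satisfies (7), and obeys*

$$
u_{k+1}=r_{k+1}\big(v_{k+1}+O(\rho)\big),\qquad c(u_{k+1})=\mu_k\big(c^*+O(\rho)\big),\qquad \operatorname{dist}(\omega_{k+1},\omega^*)=O(r_{k+1}). \tag{14}
$$

*Proof.* See Appendix B. ∎

### 4.2 Local Superquadratic Convergence of Algorithm 1

**Theorem 4.1.** *Suppose Assumptions A.1–A.3 hold. There are $\bar\rho\in(0,1)$ and $C\ge1$ with the following property. If $0<\rho\le\bar\rho$ and $\operatorname{dist}(\omega_0,\omega^*)\le\rho^5$, then Algorithm 1 is well defined, every $\omega_{k+1}$ satisfies (7), and*

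$$
C^{-1}\rho^{\,4+p^k}\le\operatorname{dist}(\omega_k,\omega^*)\le C\rho^{\,4+p^k}\qquad(k\ge1). \tag{15}
$$

*In particular, $\omega_k\to\omega^*$ with Q-order exactly $p$. Here $p=p(\min\{b,\nu\},\alpha)$ if $\nu\ge1$, and $p=3$ if $\nu=0$.*

*Proof.* Iteration $0$ is regular because $r_0=\rho^5$. Choose $\bar\rho$ so small that Proposition 4.1 applies and the two $O(\rho)$ terms in (14) have norm at most $\sqrt\rho$. This choice is independent of $k$. Regularity of iteration $k$ then implies regularity of iteration $k+1$. Hence (7) and the upper bound in (15) hold throughout.

If $\nu\ge1$, the lower bound follows from (13), since the finitely many vectors $v_j$ are nonzero. If $\nu=0$, then (7) and $m\ge1$ give $\|\Psi(\omega_k)\|\ge\mu_{k-1}/2=r_k/2$, and (6) applies.

Finally, $r_{k+1}/r_k^p=\rho^{4-4p}$ does not depend on $k$. Thus, for $k\ge1$, the ratio $\operatorname{dist}(\omega_{k+1},\omega^*)/\operatorname{dist}(\omega_k,\omega^*)^p$ stays between two positive constants. ∎

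The parameter $\rho$ can be computed from the starting point.

**Corollary 4.1.** *Under Assumptions A.1–A.3, the conclusions of Theorem 4.1 hold with $\rho:=\|\Psi(\omega_0)\|^{1/6}$ for every $\omega_0$ sufficiently close to $\omega^*$ with $g(x_0)>0$ and $y_0>0$.*

*Proof.* We have $\rho>0$ because $G(x_0)y_0>0$, and $\rho\to0$ as $\omega_0\to\omega^*$. By (6), $\operatorname{dist}(\omega_0,\omega^*)=O(\rho^6)$, which is at most $\rho^5$ for small $\rho$. ∎

For $b=1$ and $\nu\ge1$, the order is $1+\sqrt{1+\alpha}$. It increases from two to three as $\alpha$ ranges over $[0,3]$.

## 5 Optimality of the Order

A *deterministic method* chooses its next evaluation point $x_{k+1}$, and an estimate $\hat x_{k+1}$ of the solution, as arbitrary functions of the evaluations at $x_0,\dots,x_k$. It may know everything about the problem except the functions $\varphi_e$.

In each element, the last $b$ evaluation points lie in a hyperplane. They reveal nothing about the third derivative normal to that hyperplane. We arrange the elements so that this uncertainty always moves the solution along the *next* such normals, in a majority of the elements.

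Put $B:=2(b-1)^2$ and $N:=2B+1$.

**Lemma 5.1.** *There are $b$-dimensional subspaces $V_1,\dots,V_N$ of $\mathbb R^{2b-1}$ and $\kappa\in(0,1]$ with the following property. Let $S$ be a set of $B+1$ indices, and let $a_e\in V_e$ be unit vectors for $e\in S$. Write $|a|_S:=\max_{e\in S}|\langle a,a_e\rangle|$. Then:*

1. *Every $V_e$ contains a unit vector $a$ with $|a|_S\ge\kappa$.*
2. *For any unit vectors $a_e'\in V_e$, $e=1,\dots,N$, at least $B+1$ of them satisfy $|a_e'|_S\ge\kappa$.*

*Proof.* We use the construction of [7]. Identify $\mathbb R^{2b-1}$ with the polynomials in $\lambda$ of degree at most $2b-2$. Let $V_e$ consist of the multiples of $(\lambda-e)^{b-1}$.

We claim that nonzero vectors taken from $B+1$ distinct spaces $V_e$ span a space of dimension at least $b$. This is clear for $b=1$. For $b\ge2$, suppose they lie in a space $W$ of dimension $b-1$. The Wronskian of a basis of $W$ is a nonzero polynomial of degree at most $(b-1)(2b-2)=B$. It vanishes at $e$ whenever $W\cap V_e\ne\{0\}$, because a nonzero member of $W$ then has vanishing derivatives of orders $0,\dots,b-2$ at $e$. It would thus have $B+1$ roots, a contradiction.

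Two subspaces of $\mathbb R^{2b-1}$ of dimension at least $b$ cannot be orthogonal. Hence the quantities

$$
\max_{a\in V_e,\ \|a\|=1}|a|_S\qquad\text{and}\qquad \max_{e\in S'}|a_e'|_S\quad(|S'|=B+1)
$$

are positive for all choices of indices and unit vectors. By compactness, they have a common positive lower bound $\kappa$. This proves item 1. It also shows that at most $B$ indices violate the inequality in item 2, which leaves at least $N-B=B+1$. ∎

Fix $\nu\ge2b-1$, $0\le m_0\le m$, and $d=\nu+m_0+n$. For $x=(x^1,\dots,x^d)\in\mathbb R^d$, let $u$ denote its first $2b-1$ coordinates. Let $\pi_e$ be the orthogonal projector onto $V_e\cong\mathbb R^b$. Consider RNLO (1) with

$$
\begin{gathered}
f(x)=\frac12\sum_{i=1}^{\nu}(x^i)^2+\sum_{e=1}^N\varphi_e(\pi_eu)+\sum_{i=1}^{m_0}x^{\nu+i},\\
g_i(x)=x^{\nu+i}\ \ (i\le m_0),\qquad g_i(x)=1\ \ (i>m_0),\qquad h_j(x)=x^{\nu+m_0+j}.
\end{gathered} \tag{16}
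$$

All elements have at most $b$ variables. If $\sum_e\|\varphi_e\|_{3+\alpha}\le1/2$, the problem is convex and has a unique solution. Assumption A.1 holds there, and $\dim\mathcal C=\nu$.

**Theorem 5.1.** *Let $b\ge1$, $\alpha\ge0$, $\nu\ge2b-1$, and $0<\varepsilon\le1/2$, and put $p:=p(b,\alpha)$. Fix a deterministic method and a starting point $x_0$ with $\pi_eu_0\ne0$ for all $e$. There are functions $\varphi_e$ with $\sum_e\|\varphi_e\|_{3+\alpha}\le\varepsilon$ and a constant $C$ such that the solution $x^*$ of (16) satisfies $\|u^*\|\le\|u_0\|/2$ and*

$$
\min\{\|x_k-x^*\|,\ \|\hat x_k-x^*\|\}\ge\exp(-Cp^k)\qquad\text{for all }k\ge1 .
$$

*Proof.* See Appendix C. ∎

The starting point can be arbitrarily close to the solution. For the family (16), Assumption A.3 does not involve the unknown functions, and the constants of Section 4 can be chosen uniformly. Theorems 4.1 and 5.1 therefore apply to the same problems and the same nearby starting points.

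**Corollary 5.1.** *Let $\nu\ge2b-1$, and let $\alpha$ be as in Assumption A.2. The best local order per evaluation that a deterministic method can guarantee is $p=p(b,\alpha)$. As $\epsilon\to0$, Algorithm 1 reaches accuracy $\epsilon$ in*

$$
\frac{\log\log(1/\epsilon)}{\log p}+O(1)
$$

*evaluations. Every deterministic method needs this many on some problem, up to an additive constant.*

*Proof.* Solve (15) and the bound of Theorem 5.1 for $k$. ∎

## 6 Conclusion

The evaluations made by the near-quadratic method of [10] contain enough information for superquadratic convergence through strictly feasible points. The order we obtain depends on the size of the elements and on the degrees of freedom at the solution, and it is optimal when $\nu\ge2b-1$. Three questions remain.

1. **Large elements.** We have not determined the optimal order for $\nu<2b-1$.
2. **Smoother data.** Beyond the range of $\alpha$ in Assumption A.2, longer memory may give higher orders.
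3. **Finite precision.** Our results are local and asymptotic, and they assume exact arithmetic. We make no claim about running time at ordinary working precision.

## Appendix A: Proof of Lemma 4.2

It suffices to treat one element, so we drop the index $e$ and write $\tau:=\tau_k$. Regularity gives $u_j=O(r_j)$, and hence $t_j-t_k=O(r_j)$, for $j\le k$.

Let $T$ be the Taylor polynomial of degree $d_\alpha$ of $\varphi$ at $t_k$. It is admissible in (9), and its objective value is $O(1)$ by (4). The minimizer $P$ therefore also has objective value $O(1)$, which bounds its coefficients.

Define $\Delta(\zeta):=(T-P)(t_k+\zeta)$. This polynomial has bounded coefficients and no terms of degree below three. Comparing both $T$ and $P$ with $\varphi$ gives

$$
\mathrm D^i\Delta(t_j-t_k)=O(r_j^{3+\alpha-i})\qquad(i=0,1,2,\ \ j\in\mathcal J_k). \tag{17}
$$

For $u=O(r_k)$, put $\zeta:=\pi(u)-t_k=O(r_k)$. By (4),

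$$
(\varphi-P)(\pi(u))=\Delta(\zeta)+O(r_k^{3+\alpha}),\qquad \nabla(\varphi-P)(\pi(u))=\nabla\Delta(\zeta)+O(r_k^{2+\alpha}). \tag{18}
$$

This proves item 1, and also item 2 when $\tau=1$.

Now let $\tau<1$ and $u=O(r_k^2)$. Then $\nu\ge1$, and item 3 of Lemma 4.1 applies. In particular, $r_k^\alpha\le\tau$. Since $\mathrm D\pi(u)=U+O(r_k^2)$, by (18) it remains to show that

$$
\Delta(\zeta)=O(\tau r_k^3),\qquad \langle\nabla\Delta(\zeta),U\eta\rangle=O(\tau r_k^2)\quad\text{for unit }\eta\in\mathcal C. \tag{19}
$$

For $1\le j\le k$, (13) gives $Au_j=c(u_j)+O(r_j^2)=O(\mu_{j-1})$. Since $\mu_{j-1}=\gamma_jr_j$ and $A$ is injective on $\mathcal C^\perp$,

$$
(I-\Pi)u_j=O(\gamma_jr_j). \tag{20}
$$

Moreover, $\zeta=-Uu_k+O(r_k^2)$ and $r_k\le\gamma_k\le\tau^{1/3}$. Hence

$$
\zeta/r_k=-U\Pi u_k/r_k+O(\tau^{1/3}). \tag{21}
$$

*Case 1: $0<\alpha\le1$.* Here $\Delta(\zeta)=Q[\zeta,\zeta,\zeta]$ for a symmetric trilinear form $Q=O(1)$. For $j\in\mathcal J_k$, set $s_j:=(u_j-u_k)/r_j$. Then $(t_j-t_k)/r_j=Us_j+O(r_j)$, so (17) with $i=2$ yields

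$$
Q[Us_j,\cdot,\cdot]=O(r_j^\alpha)=O(\tau). \tag{22}
$$

By (13), (20), and Lemma 4.1,

$$
\Pi s_j=v_j+O(\sqrt\rho),\qquad (I-\Pi)s_j=O(\tau^{1/3}).
$$

The vectors $U\Pi s_j$ lie in $U\mathcal C$ and are close to the spanning family of Assumption A.3. For small $\rho$, every vector of norm $O(1)$ in $U\mathcal C$ is therefore a combination of them with coefficients $O(1)$. Together with (21), this shows that both $U\eta$ and $\zeta/r_k$ have the form

$$
\sum_{j\in\mathcal J_k}\beta_jUs_j+\zeta',\qquad \beta_j=O(1),\quad \zeta'=O(\tau^{1/3}).
$$

Insert three vectors of this form into $Q$ and expand. Every term containing some $Us_j$ is $O(\tau)$, by (22) and symmetry. The only other term contains three remainders, so it is also $O(\tau)$. Since $\langle\nabla\Delta(\zeta),U\eta\rangle=3Q[\zeta,\zeta,U\eta]$, this proves (19).

*Case 2: $b=1$ and $1<\alpha\le3$.* Here $\ell=1$. If $U\mathcal C=\{0\}$, then $U\eta=0$, and (21) gives $\Delta(\zeta)=O(|\zeta|^3)=O(\tau r_k^3)$.

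Otherwise $Uv_1\ne0$ by Assumption A.3. Thus

$$
\zeta_0:=t_{k-1}-t_k=r_{k-1}\big(Uv_1+O(\sqrt\rho)\big)
$$

has modulus $\Theta(r_{k-1})$. Write $\Delta(\zeta)=\beta_3\zeta^3+\beta_4\zeta^4+\beta_5\zeta^5$. By (17),

$$
\begin{pmatrix}1&1&1\\3&4&5\\6&12&20\end{pmatrix}
\begin{pmatrix}\beta_3\zeta_0^3\\ \beta_4\zeta_0^4\\ \beta_5\zeta_0^5\end{pmatrix}=O(r_{k-1}^{3+\alpha}).
$$

The matrix has determinant $2$, so $\beta_i=O(r_{k-1}^{3+\alpha-i})$. For $\zeta=O(r_k)$, we obtain $\Delta(\zeta)=O(r_{k-1}^\alpha r_k^3)$ and $\Delta'(\zeta)=O(r_{k-1}^\alpha r_k^2)$. Since $r_{k-1}^\alpha\le\tau$, (19) follows. ∎

## Appendix B: Proof of Proposition 4.1

By the LICQ, the least-squares multipliers in (12) are a $C^1$ function of the point near $x^*$, with value $(y^*_{\mathcal A},z^*)$ at $x^*$. For $k\ge1$, the other components of $y_k$ are $O(\mu_{k-1})=O(r_k)$. Regularity thus gives $\operatorname{dist}(\omega_k,\omega^*)=O(r_k)$, also for $k=0$.

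*Step 1: the model equations.* By (6), $J:=J_\Psi(\omega_k)$ has a bounded inverse. Also, $F_k(w^0)=\Psi(\omega_k;\mu_k)=O(r_k)$.

The model functions have the same 2-jets at $x_k$ as the true functions, and their third derivatives are bounded by Lemma 4.2. With (5), this gives $\mathrm DF_k(w)=J+O(r_k)$ whenever $w-w^0=O(r_k)$. From (10),

$$
F_k(w^{l+1})=\int_0^1\big(\mathrm DF_k(w^l+t(w^{l+1}-w^l))-J\big)[w^{l+1}-w^l]\,dt .
$$

It follows successively that $w^l-w^0=O(r_k)$ and $F_k(w^l)=O(r_k^{l+1})$ for $l\le3$.

Let $u^+$ represent $R_{x_k}(\xi^+)$, and put $\omega^+:=(u^+,y^+,z^+)$. Then $\omega^+-\omega^*=O(r_k)$. Since $\mathrm DR_{x_k}(\xi^+)$ has a bounded inverse,

$$
\nabla_u\tilde{\mathcal L}(\omega^+)=O(r_k^4),\qquad y_i^+\tilde g_i(u^+)=\mu_k+O(r_k^4),\qquad \tilde h(u^+)=O(r_k^4). \tag{23}
$$

*Step 2: the true constraints.* If $\nu\ge1$, then (23), item 1 of Lemma 4.2, and $\mu_k\le r_k^2$ give $\Psi(\omega^+)=O(r_k^2)$. By (6),

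$$
\omega^+-\omega^*=O(r_k^2), \tag{24}
$$

so item 2 of Lemma 4.2 applies at $u^+$. If $\nu=0$, we use item 1 and $\tau_k=1$ instead.

In both cases, the errors in the constraint values are $O(\tau_kr_k^3)$. Since $r_k^4\le\tau_kr_k^3\le\rho^2\mu_k$, we obtain

$$
y_i^+g_i(u^+)=\mu_k\big(1+O(\rho)\big),\qquad h(u^+)=O(\rho\mu_k).
$$

Now $y_i^*>0$ for $i\in\mathcal A$, and $g_i(x^*)>0$ for $i\notin\mathcal A$. Therefore

$$
c(u^+)=\mu_k\big(c^*+O(\rho)\big),\qquad y_i^+=O(\mu_k)\quad(i\notin\mathcal A). \tag{25}
$$

*Step 3: the next point.* Suppose $\nu=0$. Then $u_{k+1}=u^+$, and $c$ is a local diffeomorphism with derivative $A$. Inverting (25) gives $u_{k+1}=\mu_k(A^{-1}c^*+O(\rho))$. As $\mu_k=r_{k+1}$, the first two relations in (14) hold.

Suppose $\nu\ge1$. By (24) and Taylor expansion at $\omega^*$,

$$
\nabla_u\mathcal L(\omega^+)=Hu^+-\sum_i(y_i^+-y_i^*)\nabla g_i(0)+\sum_j(z_j^+-z_j^*)\nabla h_j(0)+O(r_k^4).
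$$

Apply $\Pi$, which annihilates the active gradients. The left side becomes $O(\tau_kr_k^2)$, by (23) and item 2 of Lemma 4.2. The inactive terms are $O(\mu_k)$ by (25). Hence Lemma 4.1 gives

$$
\Pi Hu^+=O(\rho r_{k+1}),\qquad Au^+=c(u^+)+O(r_k^4)=O(\rho r_{k+1}).
$$

The SOSC makes the linear map $u\mapsto(\Pi Hu,Au)$ injective. Thus $u^+=O(\rho r_{k+1})$.

In coordinates, $\Pi_{x_k}q_{k+1}(x_k)=v_{k+1}+O(r_k)$. Also, $\mathrm DR_{x_k}(\xi)=I+O(r_k)$ for $\xi=O(r_k)$. So (11) gives

$$
u_{k+1}-u^+=r_{k+1}\big(v_{k+1}+O(r_k)\big),
$$

which proves the first relation in (14). Since $Av_{k+1}=0$,

$$
c(u_{k+1})-c(u^+)=\big(A+O(r_k)\big)(u_{k+1}-u^+)=O(r_kr_{k+1})=O(\rho\mu_k).
$$

Together with (25), this proves the second relation.

*Step 4: the stopping conditions.* The second relation in (14) gives $g_i(x_{k+1})>0$ for $i\in\mathcal A$. Continuity gives the same for $i\notin\mathcal A$. Thus (12) is well defined, and the argument at the start of this appendix proves the third relation in (14).

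By the SC and (12), $y_{k+1}>0$. By (12) and (14), both $G(x_{k+1})y_{k+1}-\mu_k\mathbf 1$ and $h(x_{k+1})$ are $O(\rho\mu_k)$. Finally,

$$
\|\operatorname{grad}_x\mathcal L(\omega_{k+1})\|=O(r_{k+1})=O(\rho\sqrt{\mu_k}).
$$

Hence (7) holds for sufficiently small $\rho$. ∎

## Appendix C: Proof of Theorem 5.1

Only the function $\Phi(u):=\frac12\|u\|^2+\sum_e\varphi_e(\pi_eu)$ is unknown to the method. Put

$$
\kappa':=\frac{\kappa}{2N},\qquad C_1:=\frac{4^{N+2}(N+1)}{\kappa'} .
$$

We may assume $\varepsilon\le\kappa'/(4N)$. Define

$$
\sigma_j:=1\ \ (j<0),\qquad \sigma_0:=\min\{1,\ \min_e\|\pi_eu_0\|\},\qquad \sigma_{k+1}:=c_1\,2^{-k}\sigma_k^2\,\sigma_{k-b}^\alpha . \tag{26}
$$

The constant $c_1\in(0,1/(4C_1)]$ is fixed in Step 3. Since $\sigma_{k+1}\le c_1\sigma_k$,

$$
C_1\sum_{i>j}\sigma_i\le\sigma_j/2\qquad(j\ge0). \tag{27}
$$

We construct functions $\varphi_e^k$, with corresponding objective $\Phi_k$ and minimizer $u_k^*$. The evaluation at $x_k$ is answered with $\varphi^k$, and later modifications preserve that answer. We maintain the following properties.

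- **(a)** $\sum_e\|\varphi_e^k-\varphi_e^{k-1}\|_{3+\alpha}\le2^{-k}\varepsilon$ and $\|u_k^*-u_{k-1}^*\|\le C_1\sigma_k$ for $k\ge1$.
- **(b)** $\|\pi_e(u_k-u_k^*)\|\ge\sigma_k$ for every $e$. Also $\|\hat u_k-u_k^*\|\ge\sigma_k$ for $k\ge1$.
- **(c)** There are a set $S$ of $B+1$ indices and unit vectors $a_e\in V_e$, $e\in S$, such that $|\langle a_e,u_k^*-u_k\rangle|\ge\sigma_k$ and $a_e\perp u_j-u_k$ for $\max\{0,k-b+1\}\le j\le k$.

For $k=0$, take $\varphi_e^0:=0$, so that $u_0^*=0$, and take $a_e:=\pi_eu_0/\|\pi_eu_0\|$. Suppose the construction has reached stage $k$. The answers given so far determine $x_{k+1}$ and $\hat x_{k+1}$.

*Step 1: perturbations invisible to the method.* We claim that for each $e\in S$ there is a function $\delta_e$ on $V_e$ whose 2-jet vanishes at $\pi_eu_0,\dots,\pi_eu_k$ and which satisfies

$$
\nabla\delta_e(\pi_eu_k^*)=a_e,\qquad \|\delta_e\|_{3+\alpha}\le C_0\,\sigma_k^{-2}\sigma_{k-b}^{-\alpha}. \tag{28}
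$$

Here $C_0$ depends only on $b$ and $\alpha$.

Write $t_j:=\pi_eu_j$, $t^*:=\pi_eu_k^*$, $s:=\langle a_e,t^*-t_k\rangle$, and $\varrho:=\sigma_{k-b}/2$. By (a), (b), and (27), we have $\|t_j-t^*\|\ge\sigma_j/2\ge\varrho$ for $0\le j\le k-b$. Fix a smooth function $\chi$ that equals one near the origin and has compact support in the open unit ball. Set

$$
\delta_e(t):=\chi\Big(\frac{t-t^*}{\varrho}\Big)\cdot
\begin{cases}\langle a_e,t-t_k\rangle^3/(3s^2),&|s|\le\varrho,\\ \langle a_e,t-t^*\rangle,&|s|>\varrho.\end{cases}
$$

In both cases the gradient at $t^*$ is $a_e$, and the points $t_j$ with $j\le k-b$ lie outside the support. By (c), the remaining points lie in the hyperplane $\langle a_e,t-t_k\rangle=0$. In the first case, the cubic factor has zero 2-jet on that hyperplane. In the second case, the hyperplane misses the support.

For the norm, substitute $t=t^*+\varrho\zeta$. Then $\delta_e$ is $\varrho^3/(3s^2)$, respectively $\varrho$, times a function of $\zeta$ whose norm is bounded in terms of $b$ and $\alpha$. Returning to $t$ multiplies the norm by at most $\varrho^{-3-\alpha}$. Since $|s|\ge\sigma_k$ and $\varrho\ge\sigma_k/2$, (28) follows.

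*Step 2: the direction of the perturbation.* For every $e$, choose a unit vector $a_e'\in V_e$ orthogonal to $u_j-u_{k+1}$ for $\max\{0,k-b+2\}\le j\le k$. This is possible because there are at most $b-1$ conditions.

By item 2 of Lemma 5.1, there is a set $S'$ of $B+1$ indices with $|a_e'|_S\ge\kappa$. For $e\notin S'$, replace $a_e'$ by a vector supplied by item 1. Now $|a_e'|_S\ge\kappa$ for all $e$.

Let $v:=\sum_{e\in S}\beta_ea_e$, where the $\beta_e$ are independent and uniform on $[-1,1]$. For each $e$, the linear form $\langle a_e',v\rangle$ in $\beta$ has a coefficient of modulus at least $\kappa$. Its modulus is therefore below $\kappa'$ with probability at most $\kappa'/\kappa=1/(2N)$. By the union bound, we can fix $\beta$ so that

$$
\|v\|\le N,\qquad |\langle a_e',v\rangle|\ge\kappa'\quad(e=1,\dots,N). \tag{29}
$$

*Step 3: the size of the perturbation.* Consider the $N+2$ candidates

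$$
\lambda=4^i\sigma_{k+1}/\kappa',\qquad i=1,\dots,N+2 .
$$

For a given $\lambda$, replace $\varphi_e^k$ by $\varphi_e^k+\lambda\beta_e\delta_e$ for $e\in S$. By (26) and (28), the norms of these changes sum to at most $N4^{N+2}C_0c_12^{-k}/\kappa'$. Fix $c_1$, independently of $k$, so that this is at most $2^{-k-1}\varepsilon$.

The Hessian of the perturbed objective is everywhere within $\varepsilon$ of the identity, and its gradient at $u_k^*$ is $\lambda v$. Its minimizer $u(\lambda)$ therefore satisfies $\bar H\,(u_k^*-u(\lambda))=\lambda v$, where $\bar H$ is an averaged Hessian. Since $\|\bar H^{-1}-I\|_{\mathrm{op}}\le2\varepsilon$,

$$
u_k^*-u(\lambda)=\lambda(v+v_\lambda),\qquad \|v_\lambda\|\le2\varepsilon N\le\kappa'/2 .
$$

In particular, every candidate satisfies (a) at stage $k+1$.

By (29), the number $\langle a_e',u_k^*-u(\lambda)\rangle$ lies between $\frac12$ and $\frac32$ times $\lambda\langle a_e',v\rangle$. For candidates $\lambda<\lambda'$, we have $\lambda'\ge4\lambda$, so

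$$
|\langle a_e',u(\lambda)-u(\lambda')\rangle|\ge\lambda\kappa'/2\ge2\sigma_{k+1}.
$$

Consequently, each of the $N+1$ conditions

$$
|\langle a_e',u(\lambda)-u_{k+1}\rangle|\ge\sigma_{k+1}\quad(e=1,\dots,N),\qquad |\langle a_1',u(\lambda)-\hat u_{k+1}\rangle|\ge\sigma_{k+1}
$$

fails for at most one candidate. Some candidate satisfies all of them, and we use it to define $\varphi^{k+1}$. Then (b) holds at stage $k+1$, and (c) holds with $S'$ and the vectors $a_e'$.

*Step 4: the limit.* By (a), $\varphi_e^k$ converges in $\mathrm{Lip}(3+\alpha)$ to some $\varphi_e$, with $\sum_e\|\varphi_e\|_{3+\alpha}\le\varepsilon$. The limit reproduces every answer, so the method generates the same points on the limit problem. Its minimizer is $u^*=\lim_k u_k^*$. By (a), (b), and (27),

$$
\|u^*\|\le\sigma_0/2\le\|u_0\|/2,\qquad \min\{\|u_k-u^*\|,\ \|\hat u_k-u^*\|\}\ge\sigma_k/2\quad(k\ge1).
$$

Finally, put $M_k:=\max_{0\le j\le k}p^{-j}\log(1/\sigma_j)$. Equation (3) gives $2p^k+\alpha p^{k-b}=p^{k+1}$, so (26) implies

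$$
M_{k+1}\le M_k+p^{-k-1}\big(k\log2+\log(1/c_1)\big).
$$

These increments are summable. Hence $M_k$ is bounded, and $\sigma_k/2\ge\exp(-Cp^k)$ for some $C$. ∎
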